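# The auxiliary problem method can fail for pseudomonotone$_*$ maps with every smooth nonquadratic separable auxiliary function on $\ell^2$

Claude

*Autonomous unpublished manuscript*

Hadjisavvas and Schaible proved that the auxiliary problem method converges weakly for multivalued pseudomonotone$_*$ maps that satisfy a weak closedness condition. We show that this condition cannot be dropped for any auxiliary function $M(x)=\sum_i m(x_i)$ on $\ell^2$ with $m$ smooth, strongly convex and not quadratic. For each such $M$ we construct a multivalued pseudomonotone$_*$ map for which a run of the method with unit steps has a weak cluster point that is not a solution. The map is a positive Lipschitz multiple of an everywhere defined, strictly monotone, maximal monotone map that is bounded on bounded sets and has a zero. For the steps $(n+1)^{-\alpha}$, $1/2<\alpha\le1$, the failure occurs with such a strictly monotone map itself.

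Keywords: Paramonotone maps; Pseudomonotone maps; Auxiliary problem method; Weak convergence.

AMS Subject Classification: 47H05; 47J25; 49J40; 65K15.

## 1 Introduction

Let $K$ be a closed convex subset of a real Hilbert space $H$ and let $T:K\to2^H$. The Stampacchia variational inequality asks for
$$x\in K,\ x^*\in T(x)\quad\text{such that}\quad\langle x^*,y-x\rangle\ge0\ \ \forall y\in K.\tag{1}$$
Given a differentiable strongly convex function $M$ and steps $\mu_n>0$, the auxiliary problem method in its implicit form passes from $x_n$ to $x_{n+1}\in K$, $x^*_{n+1}\in T(x_{n+1})$ satisfying
$$\langle\mu_nx^*_{n+1}+M'(x_{n+1})-M'(x_n),\,y-x_{n+1}\rangle\ge0\quad\forall y\in K.\tag{2}$$

Hadjisavvas and Schaible [1] introduced a class of multivalued pseudomonotone$_*$ maps and showed that it is essentially characterized by a cutting plane property. They applied this to (2) under the following hypothesis.

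**Condition (A)** *Whenever $(y_n)$ is bounded and $y_n^*\in T(y_n)$, there is a subsequence along which $y_n\rightharpoonup y$, $y^*_n\rightharpoonup y^*\in T(y)$ and $\lim\langle y_n^*,y_n\rangle\ge\langle y^*,y\rangle$.*

Their result [1, Proposition 5.2] assumes that $T$ is pseudomonotone$_*$, that (A) holds, that (1) and (2) are solvable, and that $\inf\mu_n>0$. It states that every weak cluster point of $(x_n)$ solves (1), and that the sequence converges weakly if $M'$ is weakly continuous. The proof uses this continuity only along sequences.

Related hypotheses are common in the theory of paramonotone maps. Examples are Bruck's demipositivity [2, 3] and the assumptions in [4, 5]. In finite dimensions, the setting of [6, 7], Condition (A) follows from closedness of the graph and boundedness on bounded sets. In infinite dimensions it can fail even for Lipschitz monotone maps. One may therefore ask whether it is needed.

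In this paper we show that it is needed for *every* smooth nonquadratic function $M(x)=\sum m(x_i)$ on $\ell^2$. This includes $\frac12\|x\|^2+\varepsilon\sum x_i^4$ for every $\varepsilon>0$. All these functions have weakly sequentially continuous gradients. Our maps are allowed to be multivalued, as in [1]. We do not claim that they can be taken single-valued, and the construction does not apply to quadratic $M$.

The counterexamples of Genel and Lindenstrauss [8], Güler [9], and Bauschke and Tung [10] concern strong convergence, and their iterates converge weakly to a solution. We borrow two ideas from this line of work. As in [8], we prescribe an orbit first and extend the map afterwards. As in [10], we use a slowly damped curve with a translation invariant Gram kernel.

We recall some definitions. A map $A$ is strictly monotone if $\langle x^*-y^*,x-y\rangle>0$ whenever $x\ne y$, $x^*\in A(x)$ and $y^*\in A(y)$. Such a map is paramonotone. It is strictly pseudomonotone if, for the same data, $\langle x^*,y-x\rangle\ge0$ implies $\langle y^*,y-x\rangle>0$. Strictly pseudomonotone maps are pseudomonotone$_*$ [1, Section 3], and this is all we need about that class. Standard facts on maximal monotone maps can be found in [11].

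## 2 Separable auxiliary functions

From now on $K=H=\ell^2$, so the solutions of (1) are the zeros of $T$.

*Definition 2.1* A function $M(x)=\sum_i m(x_i)$ is called admissible if $m\in C^\infty(\mathbb R)$, $m(0)=m'(0)=0$, $m''\ge\beta>0$, and $m$ is not quadratic. A map $A:\ell^2\to2^{\ell^2}$ is called regular if it is maximal monotone, strictly monotone, everywhere defined and bounded on bounded sets, and $0\in A(0)$.

For admissible $M$, the gradient $M'(x)=(m'(x_i))_i$ is a strongly monotone, weakly sequentially continuous bijection. It is smooth, with derivatives bounded on bounded sets. A regular map has nonempty, convex, weakly compact values and is norm-to-weak upper semicontinuous. Its only zero is $0$.

THEOREM 2.2 *Let $M$ be admissible and let the steps satisfy*
$$\sum_n\mu_n^2<\infty,\qquad\sup_n|\mu_{n+1}^{-1}-\mu_n^{-1}|<\infty.\tag{3}$$
*Then there are a regular map $A$ and a point $x_0$ such that the sequence defined by (2) with $T=A$ is bounded, does not converge weakly, and has a weak cluster point that does not solve (1).*

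Condition (3) implies $\sum\mu_n=\infty$. It holds for $\mu_n=(n+1)^{-\alpha}$ with $1/2<\alpha\le1$.

THEOREM 2.3 *Let $M$ be admissible. Then there are a regular map $A$, a Lipschitz function $h:\ell^2\to(0,\infty)$ and a point $x_0$ with the following properties. The map $T=hA$ is pseudomonotone$_*$. In the run of (2) from $x_0$ with $\mu_n=1$, each auxiliary problem has exactly one solution. Both $(x_n)$ and its Cesàro means have weak cluster points that do not solve (1).*

Thus all hypotheses of [1, Proposition 5.2] other than (A) hold, and both conclusions fail.

The map $T$ in Theorem 2.3 could not be maximal monotone. Indeed, [1, Proposition 5.1] gives $\|x_{n+1}-x_n\|\to0$, hence $x_n^*\to0$, and a maximal monotone graph is sequentially weak-strong closed.

For the proofs we normalize $m''(0)=1$, by dividing $M$ and $T$ by the same constant. Put
$$\nu(s)=m'(s)-s,\qquad\nu_p(s)=p\,\nu(s/p)\quad(p=1,2,\dots).$$
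Then $\nu\not\equiv0$ and $\nu(0)=\nu'(0)=0$. For $s$ in a fixed bounded set,
$$|\nu_p'(s)|\le C|s|/p,\qquad|\nu_p^{(r)}(s)|\le C/p\quad(1\le r\le5).\tag{4}$$

A *signal* is a smooth function $f:\mathbb R\to\mathbb R$ together with a positive integer $p$, its *width*. Given countably many signals, assign to them disjoint blocks of coordinates, with $p^2$ coordinates for a signal of width $p$. Let $e_f$ equal $1/p$ on the block of $f$ and $0$ elsewhere. These vectors are orthonormal. Set
$$x(t)=\sum_ff(t)e_f,\qquad v(t)=-\frac d{dt}M'(x(t)).$$
Then $M'(x(t))=\sum_f(f+\nu_p\circ f)(t)\,e_f$. If $x$ is a $C^1$ curve, it follows that
$$\begin{aligned}\langle v(s)-v(t),x(s)-x(t)\rangle&=S(s,t)-\tfrac12S(s,s)-\tfrac12S(t,t),\\ \langle v(s),x(s)\rangle&=-\tfrac12S(s,s),\end{aligned}\tag{5}$$
where $S=\sum_f(L_f+P_f)$ and
$$\begin{aligned}L_f(s,t)&=f'(s)f(t)+f'(t)f(s),\\ P_f(s,t)&=(\nu_p\circ f)'(s)f(t)+(\nu_p\circ f)'(t)f(s).\end{aligned}$$
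Signals of large width behave almost as if $M$ were quadratic, while signals of width $1$ feel the full nonlinearity.

We divide time into long intervals and let the same wave pass through the same coordinates in each of them. The wave grows as it travels, which makes $S$ positive between different intervals. Short pulses of width $1$ then flatten the wave, so that it can be removed at a summable cost. Further signals cancel $S$ within each interval and absorb this cost.

## 3 A recurrent wave

Take a nonzero, even, nonnegative Schwartz function whose Fourier transform is supported in $[-1,1]$. Let $F$ be its convolution with $(1+|u|)^{-3/2}$, normalized by $\int F=1$. Then $F$ is even, $F(u)\asymp(1+|u|)^{-3/2}$, and every derivative of $F$ is $O(F)$. Moreover,
$$\sum_{j\in\mathbb Z}F(j-u)\le C,\qquad\sum_{j\in\mathbb Z}F(j-u)F(j-u')\le CF(u-u').\tag{6}$$
Put $w(u)=\int_{-\infty}^uF$. From $|F'|\le CF$ we get $F\le Cw$.

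Let $\mathcal P$ be the space of smooth real functions with spectrum in $[-1,1]$ which, together with all their derivatives, are $O(F)$. Write
$$(\varphi,\psi)_w=\sum_jw(j)\varphi(j)\psi(j),\qquad(\varphi,\psi)_F=\sum_jF(j)\varphi(j)\psi(j).$$
For $\varphi,\psi\in\mathcal P$ the function $w\varphi\psi$ has spectrum in $[-3,3]\subset(-2\pi,2\pi)$. The Poisson summation formula gives $\sum_j(w\varphi\psi)'(j)=0$, that is,
$$(\varphi',\psi)_w+(\varphi,\psi')_w=-(\varphi,\psi)_F.\tag{7}$$

We now use that $m$ is not quadratic. Fix $s_0$ with $\nu(s_0)\ne0$. Let $\gamma\in C_c^\infty(-\frac12,\frac12)$ be even, with values between $0$ and $s_0$, and equal to $s_0$ on $[-\frac14,\frac14]$. Put $g=\nu\circ\gamma$.

We take the support of $\gamma$ so close to $[-\frac14,\frac14]$ that $\hat g$ has no zero in $[-1,1]$. This is possible because $\hat g(\zeta)$ is then uniformly close to $2\nu(s_0)\sin(\zeta/4)/\zeta$. Choose a real even Schwartz function $g^\sharp$ whose Fourier transform equals $1/\hat g$ on $[-1,1]$.

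For $k\ge1$ define the following elements of $\mathcal P$:
$$F_k(u)=4^{-k}\int_0^{4^k}F(u-\sigma)\,d\sigma,\qquad\omega_k=-g^\sharp*\int_0^{4^k}(1-4^{-k}\sigma)F(\cdot-\sigma)\,d\sigma.$$
The derivative of the last integral is $F-F_k$. Hence
$$\int g'(\sigma)\,\omega_k(u+\sigma)\,d\sigma=F(u)-F_k(u).\tag{8}$$
For a large integer $N_k\ge3$, let
$$\Psi_k(a,u)=F(u-a)-\frac1{N_k}\sum_{i=N_k+1}^{2N_k}\int_{-\infty}^{a-i}g'(\sigma)\,\omega_k(u-a+\sigma)\,d\sigma.$$
Then $\Psi_k(a,\cdot)\in\mathcal P$. It equals $F(\cdot-a)$ for $a\le N_k$, and by (8) it equals $F_k(\cdot-a)$ for $a\ge2N_k+1$. Also
$$(\partial_a+\partial_u)\Psi_k(a,u)=-\frac1{N_k}\sum_ig'(a-i)\,\omega_k(u-i).\tag{9}$$

In this section and in Lemma 4.1, constants $C$ are independent of all indices, and constants $C_k$ may depend on $k$. Neither kind depends on $N_1,N_2,\dots$. We choose $N_k$ so large that
$$C_kN_k^{-1/2}\le2^{-k-2}\tag{10}$$
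for each of the finitely many constants $C_k$ that occur. We also require
$$\sum_jw(j)F(j-a)^2\le4^{-k}\quad\text{for }a\le-N_k,\tag{11}$$
which is possible since $w(-\infty)=0$.

LEMMA 3.1 *We have $\Psi_k>0$ and $|\partial_a^r\Psi_k|\le C\Psi_k$ for $r\le5$. Moreover,*
$$\sum_j\Psi_k(a,j)\le C,\qquad\int\Psi_k(a,j)\,da\le C,\qquad\sum_jF(j-i)\Psi_k(a,j)\le C\Psi_k(a,i).$$

*Proof* Near a given $a$, all but at most one of the integrals defining $\Psi_k$ either vanish or extend over the whole support of $g$. By (8),
$$\Psi_k(a,u)=\big((1-\varrho)F+\varrho F_k\big)(u-a)+\text{remainder}$$
for some $\varrho\in[0,1]$. The remainder and its first five derivatives in $a$ are at most $C_kN_k^{-1}F(u-a)$ in absolute value. Since $F\le C_kF_k$, (10) makes this less than half of the first term. That term is an average of translates of $F$ and is at most $(F+F_k)(u-a)$. All assertions now follow from the properties of $F$ and (6). □

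Partition $[0,\infty)$ into consecutive intervals $I_k=[\tau_k-3N_k,\tau_k+3N_k)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\chi_k(a)=\chi(3N_k-|a|)$. For $t=\tau_k+a\in I_k$ define
$$\Phi(t,u)=\chi_k(a)\Psi_k(a,u),\qquad\Theta(t,u)=|\chi_k'(a)|\Psi_k(a,u),$$
and let both vanish for $t<0$. We write $\Phi(t)$ for $\Phi(t,\cdot)$, and similarly for $\Theta$.

We have $\Phi\ge0$ and $|\partial_t\Phi|\le C\Phi+\Theta$. On $I_k$, the function $\theta(t)=(\Theta(t),\Theta(t))_w^{1/2}$ vanishes outside two unit intervals and is at most $C2^{-k}$. At the left end this follows from (11), and at the right end from $F_k\le4^{-k}$ and (6).

For $N_k<i\le2N_k$ put
$$\iota_{ki}(t)=\begin{cases}N_k^{-1}\,(\omega_k(\cdot-i),\Phi(t))_w,&t\notin I_k,\\0,&t\in I_k.\end{cases}$$
Since $|\omega_k|\le C_kF$, Lemma 3.1 gives, for $t=\tau_l+a\in I_l$ and $r\le5$,
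$$|\iota_{ki}(t)|+|\iota_{ki}'(t)|\le\frac{C_k}{N_k}(\Phi+\Theta)(t,i),\qquad|\iota_{ki}^{(r)}(t)|\le\frac{C_k}{N_k}\Psi_l(a,i).\tag{12}$$

The *main signals* are
$$\begin{aligned}b_j(t)&=\sqrt{w(j)}\,\Phi(t,j)&&\text{of width }p_j\ge C^*/F(j),\quad j\in\mathbb Z,\\ z^+_{ki}(t)&=\gamma(t-\tau_k-i)+\iota_{ki}(t)&&\text{of width }1,\\ z^-_{ki}(t)&=\gamma(t-\tau_k-i)-\iota_{ki}(t)&&\text{of width }N_k,\end{aligned}$$
where $C^*$ is a large constant. They and their first five derivatives are bounded by $C$. They vanish within distance $1$ of the endpoints of every $I_k$. Let $S_0$ be the sum of $L_f+P_f$ over the main signals.

PROPOSITION 3.2 *There is a function $\ell_0\ge0$ with $\sum_{n\ge0}\sup_{[n,n+1]}\ell_0<\infty$ such that, for $s\in I_k$, $t\in I_l$ and $k\ne l$,*
$$S_0(s,t)\ge\tfrac12(\Phi(s),\Phi(t))_F-\ell_0(s)-\ell_0(t).$$

*Proof* Write $s=\tau_k+a$ and $D=\partial_t+\partial_u$. We sort the terms of $S_0$ into three groups.

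(a) By (7),
$$\sum_jL_{b_j}(s,t)=(\Phi(s),\Phi(t))_F+(D\Phi(s),\Phi(t))_w+(D\Phi(t),\Phi(s))_w.$$
By (9) and the Cauchy–Schwarz inequality,
$$(D\Phi(s),\Phi(t))_w=-\sum_ig'(a-i)\,\iota_{ki}(t)+O(\theta(s)).\tag{13}$$
The corresponding formula holds with $s$ and $t$ interchanged.

(b) Consider $z^+_{ki}$ and $z^-_{ki}$. They are equal on $I_k$ and opposite on $I_l$, so their terms $L_f(s,t)$ cancel. The first summand of $P_{z^+_{ki}}(s,t)$ is $g'(a-i)\iota_{ki}(t)$. These summands cancel the sum in (13).

The three other summands of $P_{z^+_{ki}}+P_{z^-_{ki}}$ are bounded by $C_kN_k^{-2}$. Indeed, by (4), two of them contain a factor $O(|\iota_{ki}\iota'_{ki}|)$, and the third is $O(|\iota_{ki}|/N_k)$. They vanish for all but at most one $i$. The signals $z^\pm_{li}$ are treated in the same way.

(c) Put $\tilde\Phi=\Phi+\Theta$. For $q\ne k,l$, the pair $z^\pm_{qi}$ contributes at most
$$C_qN_q^{-2}\,\tilde\Phi(s,i)\tilde\Phi(t,i)\le2^{-q-2}F(i)\,\tilde\Phi(s,i)\tilde\Phi(t,i)$$
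in absolute value. Here we used (12), (10) and $N_q^{-3/2}\le CF(i)$ for $N_q<i\le2N_q$. By (4),
$$|P_{b_j}(s,t)|\le Cp_j^{-1}\tilde\Phi(s,j)\tilde\Phi(t,j).$$
For large $C^*$, all these terms together are therefore bounded by
$$\tfrac12(\tilde\Phi(s),\tilde\Phi(t))_F\le\tfrac12(\Phi(s),\Phi(t))_F+C\theta(s)+C\theta(t),$$
where the last inequality uses $F\le Cw$.

The assertion follows with $\ell_0=C\theta+C_kN_k^{-2}$ on $I_k$. The required sum is finite because $\sum_k(2^{-k}+C_k/N_k)<\infty$. □

## 4 Completion to a monotone curve

A *pulse* is the product $f$ of a main signal with the indicator function of some $I_k$. For each pulse we add the *reflected signal* $\check f(t)=f(2\tau_k-t)$, with the same width. It is supported in $I_k$, so it contributes nothing to $S(s,t)$ when $s$ and $t$ lie in different intervals.

For a symmetric kernel $R$ with continuous derivatives of the indicated orders, set
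$$\|R\|_*=\max_{r,r'\le4}\ \sup_s\int|\partial_s^r\partial_t^{r'}R(s,t)|\,dt.$$

LEMMA 4.1 *There is a symmetric kernel $R$, vanishing outside $\bigcup_kI_k\times I_k$, such that $\|R\|_*<\infty$ and*
$$(\partial_s+\partial_t)R=\sum_{\text{pulses }f}(L_f+P_f+L_{\check f}+P_{\check f}).$$

*Proof* Put $R_f(s,t)=\int_0^\infty P_f(s-\sigma,t-\sigma)\,d\sigma$, so that $(\partial_s+\partial_t)R_f=P_f$. Define
$$R(s,t)=\sum_{\text{pulses }f}\big(f(s)f(t)+\check f(s)\check f(t)+R_f(s,t)+R_{\check f}(s,t)\big).$$

Let $f$ be a pulse on $I_k$. The kernel $P_f$ is symmetric and $P_{\check f}(s,t)=-P_f(2\tau_k-s,2\tau_k-t)$. Thus $P_f+P_{\check f}$ has integral zero on every line parallel to the diagonal. It follows that $R_f+R_{\check f}$ vanishes outside $I_k\times I_k$.

It remains to bound the contribution of the pulses on $I_k$ uniformly in $k$. By (4) and the chain rule, a pulse of width $p$ satisfies
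$$\|R_f\|_*\le\frac Cp\Big(\sum_{r\le5}\|f^{(r)}\|_{L^1}\Big)^2.\tag{14}$$
There are three kinds of pulses, and their reflections obey the same bounds.

For the pulses of the $b_j$, Lemma 3.1 gives $\|f^{(r)}\|_{L^1}\le C$ and $\sum_f|f^{(r)}(s)|\le C$. Hence the sum of their product kernels has norm at most $C$. By (14), the sum of their kernels $R_f$ has norm at most $C\sum_j1/p_j\le C$.

The pulses of $z^\pm_{ki}$ are the functions $\gamma(t-\tau_k-i)$. Each is even about $\tau_k+i$. The reflection argument shows that its kernel $R_f$ is supported in the unit square centred at $(\tau_k+i,\tau_k+i)$. These squares do not overlap, so the total contribution is at most $C$.

For $q\ne k$, each of the $2N_q$ pulses of $z^\pm_{qi}$ contributes at most $C_qN_q^{-2}$, by (12) and (14). The total is at most $\sum_qC_q/N_q\le C$.

The same estimates show that the series and its derivatives converge locally uniformly. □

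Fix steps satisfying (3). Put $t_0=0$, $t_{n+1}=t_n+\mu_n$ and $d(s,t)=\min\{1,|s-t|\}$. From here on, constants may depend on all objects already fixed.

LEMMA 4.2 *For all $n,n'$,*
$$|\mu_n-\mu_{n'}|\le C(\mu_n+\mu_{n'})\,d(t_{n+1},t_{n'+1}).\tag{15}$$
*Moreover, there is a smooth integrable function $\ell:\mathbb R\to(0,\infty)$ with bounded derivatives such that $|\ell'|\le\ell$, $\ell\ge\ell_0$ on $[0,\infty)$, and $\mu_n/\ell(t_{n+1})\to0$.*

*Proof* By (3), $|\mu_{n+1}-\mu_n|\le C\mu_n\mu_{n+1}$, and the steps are bounded. Hence $|\log\mu_{n+1}-\log\mu_n|\le C\mu_{n+1}$. Summation gives $|\log\mu_n-\log\mu_{n'}|\le C|t_{n+1}-t_{n'+1}|$, and (15) follows.

The function $\mu(t)$ equal to $\mu_n$ on $(t_n,t_{n+1}]$ has integral $\sum\mu_n^2$. It varies by a bounded factor on unit intervals. Therefore the numbers $\sup_{[j,j+1]}(\mu+\ell_0)$, $j\ge0$, are summable. Choose a summable majorant $(c_j)$ whose ratio to these numbers tends to infinity, and take $\ell(t)=2\sum_jc_j\operatorname{sech}(t-j)$. □

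For $s,t\ge0$ put
$$\Delta(s,t)=(\ell(s)+\ell(t))\,d(s,t)^2.$$
Let $\Pi(s,t)=(\Phi(s),\Phi(t))_F$ if $s,t$ lie in different intervals $I_k$, and $\Pi(s,t)=0$ otherwise.

To include the origin, we add a formal time $\infty$ at which all signals, $x$ and $v$ are zero. We set $\Delta(s,\infty)=\ell(s)$ and $\Pi(s,\infty)=0$. Since $\ell$ has a positive minimum on each compact set, every $f\in C_c^\infty$ has a constant $C_f$ such that
$$|f(s)-f(t)|\,|\tilde f(s)-\tilde f(t)|\le C_f\|\tilde f\|_{C^1}\Delta(s,t)\quad\text{for all }\tilde f\in C_c^\infty.\tag{16}$$

Let $X$ be the Sobolev space $H^4(\mathbb R)$, with inner product $\sum_{r\le4}\int f^{(r)}\tilde f^{(r)}$. Let $\kappa_t\in X$ represent evaluation at $t$. Then
$$\langle\kappa_s,\kappa_t\rangle=\rho(s-t),\qquad\rho(u)=\frac1{2\pi}\int\frac{\cos u\zeta}{1+\zeta^2+\dots+\zeta^8}\,d\zeta.$$
Thus $t\mapsto\kappa_t$ is $C^3$ with bounded derivatives, and $\|\kappa_s-\kappa_t\|\asymp d(s,t)$.

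PROPOSITION 4.3 *One can add signals $y_1,y_2,\ldots\in C_c^\infty$ to the main and reflected signals so that the following hold.*

(i) *The curves $x,x',v,v',v''$ are continuous and bounded.*

(ii) *There is a bounded linear map $Y:\ell^2\to X$, depending only on the components along the $e_{y_i}$, with $Yx(t)=\kappa_t$. In particular, $\|x(s)-x(t)\|\asymp d(s,t)$.*

(iii) *For $s\in[0,\infty)$ and $t\in[0,\infty]$,*
$$\langle v(s)-v(t),x(s)-x(t)\rangle\ge\tfrac12\Pi(s,t)+3\Delta(s,t).$$

*Proof* Define $(Bf)(t)=\langle f,R(\cdot,t)\rangle_X$. By Schur's test and Lemma 4.1, $B$ is bounded on $X$. It satisfies $\langle B\kappa_s,\kappa_t\rangle=R(s,t)$, so it is self-adjoint.

Let $\lambda(t)=\Lambda+\int_t^\infty\ell$, and let $Z$ be multiplication by $\lambda$ on $X$. The bounded operator $Z-\Lambda I$ does not depend on $\Lambda$. Hence $Q=ZZ^*-B$ is positive and invertible for large $\Lambda$.

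The inner product $\langle Q^{-1}\cdot,\cdot\rangle$ is equivalent to that of $X$. By the Gram–Schmidt process it has an orthonormal basis $(y_i)$ in $C_c^\infty$. In this basis $Q\kappa_t=\sum_iy_i(t)y_i$. Since $Z^*\kappa_t=\lambda(t)\kappa_t$, we obtain
$$\sum_iy_i(s)y_i(t)=\lambda(s)\lambda(t)\rho(s-t)-R(s,t).\tag{17}$$

The isomorphism $(c_i)\mapsto Q^{-1}\sum c_iy_i$ from $\ell^2$ onto $X$ sends $(y_i(t))_i$ to $\kappa_t$. This defines $Y$ and shows that $(y_i(t))_i$ is $C^3$ with bounded derivatives. For the other signals, Lemma 3.1 and (12) give $\sum_f|f^{(r)}(t)|^2\le C$ for $r\le5$. Assertions (i) and (ii) follow, whatever the widths of the $y_i$.

By (17) and Lemma 4.1, $S$ is the sum of three kernels. We estimate their contributions to (5).

The first equals $S_0$ when $s,t$ lie in different intervals, and is zero otherwise. Both this kernel and $\Pi$ vanish when $|s-t|\le1$. By Proposition 3.2, its contribution is at least $\frac12\Pi-\Delta$.

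The second is $(\partial_s+\partial_t)[\lambda(s)\lambda(t)\rho(s-t)]$. For finite $t$ it contributes $-\frac12(\partial_s+\partial_t)\|\lambda(s)\kappa_s-\lambda(t)\kappa_t\|^2$, which equals
$$\rho(0)\big(\lambda(s)-\lambda(t)\big)\big(\ell(s)-\ell(t)\big)+\tfrac12\big(\ell(s)\lambda(t)+\ell(t)\lambda(s)\big)\|\kappa_s-\kappa_t\|^2.$$
We have $|\lambda(s)-\lambda(t)|\le Cd(s,t)$ and $|\ell(s)-\ell(t)|\le(\ell(s)+\ell(t))d(s,t)$. So the expression is at least $(c\Lambda-C)\Delta(s,t)$, with $c>0$ and $C$ independent of $\Lambda$. For $t=\infty$ the contribution is $\rho(0)\lambda(s)\ell(s)$. We fix $\Lambda$ so large that both are at least $5\Delta$.

The third is $\sum_iP_{y_i}$. If $y_i$ has width $p$, it contributes
$$-\big((\nu_p\circ y_i)'(s)-(\nu_p\circ y_i)'(t)\big)\big(y_i(s)-y_i(t)\big).$$
By (4) and (16), we can choose this width so large that the absolute value is at most $2^{-i}\Delta(s,t)$. Adding the three estimates proves (iii). □

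## 5 The strictly monotone map

A monotone extension of the curve need not be paramonotone. We therefore split off a strictly monotone part before extending.

Put $\xi_j=e_{b_j}/\sqrt{w(j)}$, so that $\langle\xi_j,x(t)\rangle=\Phi(t,j)$.

LEMMA 5.1 *There is a Lipschitz, strictly monotone map $G:\ell^2\to\ell^2$ with $G(0)=0$ such that, for $s\in[0,\infty)$ and $t\in[0,\infty]$,*
$$\langle G(x(s))-G(x(t)),x(s)-x(t)\rangle\le\tfrac12\Pi(s,t)+\Delta(s,t).$$

*Proof* For fixed $j$, the functions $f_{jk}=\Phi(\cdot,j)1_{I_k}$ are orthogonal and bounded in $X$. Thus $U_jx=(\langle f_{jk},Yx\rangle_X)_k$ defines a bounded operator on $\ell^2$. For $t\in I_k$, the vector $U_jx(t)$ has $k$th entry $\Phi(t,j)\ge0$, and its other entries vanish. Set
$$G_j(x)=\big(\langle\xi_j,x\rangle-2\|U_jx\|\big)\xi_j+U_j^*U_jx.$$
With $\delta=\|U_jx\|-\|U_jx'\|$, we have
$$\langle G_j(x)-G_j(x'),x-x'\rangle=\big(\langle\xi_j,x-x'\rangle-\delta\big)^2+\|U_j(x-x')\|^2-\delta^2\ge0.\tag{18}$$
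At $x=x(s)$, $x'=x(t)$, this equals $2\Phi(s,j)\Phi(t,j)$ if $s,t$ lie in different intervals, and zero otherwise.

Let $(\eta_r)$ enumerate the following vectors:

- the $e_f$ belonging to the reflected signals and to the $y_i$;
- an orthonormal basis of the orthogonal complement of all the $e_f$;
- the vectors $e_{z^\pm_{ki}}\mp N_k^{-1}\sum_j\sqrt{w(j)}\,\omega_k(j-i)\,e_{b_j}$.

Each function $\langle\eta_r,x(\cdot)\rangle$ is in $C_c^\infty$. For the last group it vanishes outside $I_k$, by the definition of $\iota_{ki}$. The $\eta_r$ and the $\xi_j$ together span a dense subspace. Define
$$G(x)=\sum_j\varepsilon_jG_j(x)+\sum_r\varepsilon'_r\langle\eta_r,x\rangle\eta_r,$$
with positive coefficients so small that the Lipschitz constants are summable. If $\varepsilon_j\le F(j)/4$ and the $\varepsilon'_r$ are small enough, (18) and (16) give the required inequality.

Suppose that $\langle G(x)-G(x'),x-x'\rangle=0$. Then $x-x'$ is orthogonal to all $\eta_r$, so $Y(x-x')=0$ and $U_jx=U_jx'$. By (18), $x-x'$ is also orthogonal to all $\xi_j$. Hence $x=x'$. □

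*Proof of Theorem 2.2* Put $x_n=x(t_n)$ and
$$x^*_{n+1}=\frac{M'(x_n)-M'(x_{n+1})}{\mu_n}=v(t_{n+1})+E(t_{n+1},\mu_n),$$
where $E(t,\mu)=\int_0^1(v(t-\sigma\mu)-v(t))\,d\sigma$. By Proposition 4.3(i), $\|E\|+\|\partial_tE\|\le C\mu$ and $\|\partial_\mu E\|\le C$.

Let $s=t_{n+1}$ and $t=t_{n'+1}$. Using (15), we get
$$\begin{aligned}|\langle E(s,\mu_n)-E(t,\mu_{n'}),x(s)-x(t)\rangle|&\le C(\mu_n+\mu_{n'})\,d(s,t)^2,\\ |\langle E(s,\mu_n),x(s)\rangle|&\le C\mu_n.\end{aligned}$$
By Lemma 4.2 there is $n_0$ such that, for $n,n'\ge n_0$, these bounds are at most $\Delta(s,t)$ and $\Delta(s,\infty)$ respectively. Proposition 4.3(iii) and Lemma 5.1 now show that the bounded set
$$\Gamma=\{(0,0)\}\cup\{(x_{n+1},\,x_{n+1}^*-G(x_{n+1})):n\ge n_0\}$$
is monotone.

Let $A_0$ be a maximal monotone extension of $\Gamma$. Let $N$ be the normal cone map of a closed ball about $0$ whose interior contains all second components of $\Gamma$. By Rockafellar's sum theorem, $A_0^{-1}+N$ is maximal monotone. Its domain is bounded, so it is surjective. Hence $A_1=(A_0^{-1}+N)^{-1}$ is an everywhere defined maximal monotone extension of $\Gamma$ with bounded range.

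The map $A=A_1+G$ is regular, and (2) holds with $T=A$ for $n\ge n_0$. For $n=n_0-1,\dots,0$, choose $x^*_{n+1}\in A(x_{n+1})$ and redefine $x_n$ by
$$M'(x_n)=M'(x_{n+1})+\mu_nx^*_{n+1}.$$
Then (2) holds for all $n$. It determines the sequence from $x_0$, since $M'+\mu_nA$ is strongly monotone.

The sequence is bounded, and $\langle\xi_0,x_n\rangle=\Phi(t_n,0)$ for $n\ge n_0$. We have
$$\Phi(\tau_k+a,0)=F(a)\quad\text{for }|a|\le N_k,\tag{19}$$
while $\Phi(t,0)=0$ near the endpoints of $I_k$. Since $t_n\to\infty$ and $t_{n+1}-t_n\to0$, both $0$ and $F(0)>0$ are cluster values of $\langle\xi_0,x_n\rangle$. Thus $(x_n)$ does not converge weakly and has a nonzero weak cluster point. The only solution of (1) is $0$. □

## 6 Application to pseudomonotone$_*$ maps

Multiplication by a positive function preserves pseudomonotonicity$_*$ and the solutions of (1) [1, Propositions 3.3 and 3.11]. It therefore allows small steps to be moved from the algorithm into the map. The multiplier can be continuous and positive because our orbit has no cluster point in norm.

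*Proof of Theorem 2.3* Take $A$ and $(x_n)$ from the preceding proof, with $\mu_n=1/(n+1)$. Let $B_0>0$ bound the values of $A$ on the ball of radius $\beta^{-1}\sup_n\|M'(x_n)\|$ about $0$, and fix $0<L<\beta/B_0$.

By (15) and Proposition 4.3(ii), there is $n_1\ge n_0$ such that
$$|\mu_n-\mu_{n'}|\le L\|x_{n+1}-x_{n'+1}\|\quad\text{for }n,n'\ge n_1.$$
Define
$$h(x)=\inf_{n\ge n_1}\big(\mu_n+L\|x-x_{n+1}\|\big).$$
This function is $L$-Lipschitz and satisfies $h(x_{n+1})=\mu_n$ for $n\ge n_1$. A zero of $h$ would be a norm cluster point of $(x_n)$, which Proposition 4.3(ii) excludes. So $h>0$, and $T=hA$ is strictly pseudomonotone, hence pseudomonotone$_*$. Its only zero is $0$. The sequence $(x_n)_{n\ge n_1}$ satisfies (2) for $T$ with unit steps, and we take $x_{n_1}$ as the starting point.

To prove uniqueness, suppose that $M'(x)+h(x)x^*=M'(x_n)$ with $x^*\in A(x)$. Since $\langle x^*,x\rangle\ge0$, we get $\beta\|x\|\le\|M'(x_n)\|$, and hence $\|x^*\|\le B_0$. If $(y,y^*)$ is a second solution, then
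$$M'(x)-M'(y)+h(x)(x^*-y^*)=(h(y)-h(x))\,y^*.$$
Taking the inner product with $x-y$ gives $\beta\|x-y\|^2\le LB_0\|x-y\|^2$, so $x=y$.

We already know that $(x_n)$ has a nonzero weak cluster point. For the Cesàro means, let $k$ be large and choose $n$ with $t_n\le\tau_k<t_{n+1}$. If $n/2\le i\le n$, then
$$0\le\tau_k-t_i\le\frac{n-i+1}{i+1}\le1.$$
By (19), $\langle\xi_0,x_i\rangle\ge c:=\min_{[-1,0]}F>0$ for these $i$. Also $\langle\xi_0,x_i\rangle\ge0$ for all $i\ge n_1$. Therefore
$$\limsup_{n\to\infty}\Big\langle\xi_0,\frac1{n-n_1+1}\sum_{i=n_1}^nx_i\Big\rangle\ge\frac c2.$$
The means are bounded, so they too have a nonzero weak cluster point. □
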